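# Polylogarithmic Earth Mover Hashing for Small Point Sets in $\ell_p$, $\ell_\infty$ and Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampling scheme for a collection of distributions on a metric space $X$ is a random hash function $h$ such that $h(P)$ is a point distributed according to $P$. It has stretch $D$ if, for all $P,Q$ in the collection,

$$\mathbf{EMD}(P,Q)\le \mathbf E[d_X(h(P),h(Q))]\le D\cdot\mathbf{EMD}(P,Q),$$

where $\mathbf{EMD}$ is the Earth Mover Distance. Charikar obtained stretch $O(\log n\log\log n)$ on $n$ points. This was later reduced to $O(\log n)$, which is optimal in general but is at least linear in the dimension on a grid.

We consider distributions whose nonzero probabilities are all at least $1/s$, such as uniform distributions on at most $s$ points. For these we prove:

1. In $\ell_p^d$, $1\le p\le\infty$, there is a scheme of stretch $O(\alpha^2\log^3 s\,\log^2(\alpha\log s))$, where $\alpha=\min\{p,\log d\}$. The same bound holds with $\alpha=\log d$ for every symmetric norm on $\mathbb R^d$. For $p>2$, the earlier bounds known to us are polynomial in $d$.
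2. In $\ell_p^d$, every scheme has stretch $\Omega(\alpha\log s)$, provided $\min\{d,2^p\}$ is at least a sufficiently large constant times $\log^2s$.

## 1. INTRODUCTION

Images and documents are often represented by small sets of feature vectors in a space of high dimension. A standard way to compare two such objects is the Earth Mover Distance. For distributions $P,Q$ on a metric space $X$, $\mathbf{EMD}(P,Q)$ is the minimum of $\sum_{x,y}f(x,y)d_X(x,y)$ over nonnegative flows $f$ with marginals $P$ and $Q$. Each pair of objects gives a separate optimization problem. One would rather summarize each object once and then compare the summaries.

Charikar [6] showed that one random point of $X$ can serve as a summary. His hash functions have the following form.

**Definition 1.** *A sampling scheme of stretch $D$ for a collection of distributions on $X$ is a family of jointly distributed random points $h(P)$, one for each $P$ in the collection, such that $h(P)$ has law $P$ and*

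$$\mathbf{EMD}(P,Q)\le \mathbf E[d_X(h(P),h(Q))]\le D\cdot\mathbf{EMD}(P,Q).\tag{1}$$

As observed in [6], the first inequality is automatic, since the joint law of $h(P)$ and $h(Q)$ is a feasible flow. Theorem 1 of [6] gives $D=O(\log n\log\log n)$ when $|X|=n$, using the rounding procedure of Kleinberg and Tardos [15] and the tree embeddings of Bartal [4]. The embeddings of Fakcharoenphol *et al* [8] improve this to $O(\log n)$. Li and Anantharam [17] studied such schemes systematically. On the grid $\{1,\dots,\Delta\}^d$ with the $\ell_p$ norm, where $\log n=d\log\Delta$, they obtained $O(d^{\max\{1/p,1-1/p\}}\log\Delta)$.

Two lower bounds limit further progress. Khot and Naor [14] showed that EMD over the Hamming cube needs distortion $\Omega(\log n)$ to embed in $L_1$, and Gartland *et al* [9] extended this to all $\ell_1$ grids of dimension at least two. A sampling scheme on these spaces gives such an embedding, so it is not enough to assume that the metric comes from a simple norm. The integrality gap of Karloff *et al* [13] shows that on an expander, even uniform distributions on two points need stretch $\Omega(\log n)$. So it is not enough to restrict the distributions either.

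Restricting both has been successful in $\ell_1$. For sets of $s$ points in the $\ell_1$ grid, Andoni *et al* [1] gave an embedding into $\ell_1$ with distortion $O(\log s\log(d\Delta))$. Jayaram *et al* [12] gave data-dependent hash functions with approximation $\tilde O(\log s)$ in $\ell_p$ for $1\le p\le2$. These methods first embed the underlying metric in $\ell_1$. For $p>2$ that step costs a factor of order $d^{1/2-1/p}$, and we know of no earlier scheme that avoids a power of $d$.

### 1.1 Our Results

Call a finitely supported distribution *$s$-flat* if each of its nonzero probabilities is at least $1/s$. Throughout, $s\ge2$, and $\log x$ means $\max\{1,\log_2x\}$.

Our main result (Theorem 2 and Corollary 1) is a sampling scheme for all $s$-flat distributions on $\mathbb R^d$, with stretch

$$O\big(\alpha^2\log^3s\,\log^2(\alpha\log s)\big).\tag{2}$$

Here $\alpha=\min\{p,\log d\}$ for the $\ell_p$ norm. For any *symmetric* norm, meaning one invariant under permutations and sign changes of the coordinates, we may take $\alpha=\log d$. The scheme depends only on the norm and on $s$, and the bound involves neither the number of points nor the aspect ratio.

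For example, when $s\le d^{O(1)}$, the stretch on the $\ell_\infty$ grid falls from $O(d\log\Delta)$ to $O(\log^5d\,(\log\log d)^2)$. For fixed $p$ it is independent of the dimension. No embedding into $L_1$ can achieve this for $p>2$, because the point masses already form a copy of $\ell_p^d$. We rely on the fact that the hash values in (1) are compared in the original metric. We claim no improvement for $p\le2$.

In Section 2, we prove a lower bound of $\Omega(\alpha\log s)$ in $\ell_p^d$ when $\min\{d,2^p\}\ge C\log^2s$. In this range, the optimal stretch is therefore polynomially related to $\alpha\log s$.

In Section 3, we hash a vector to one of its coordinates so that nearby vectors usually collide. For $\ell_p$ this combines weighted min-wise hashing [5, 6, 15] with the Mazur map. The use of a suitably centered Mazur map goes back to Matoušek [18], and appears in work on near neighbor search [2] and on random partitions [16, 19].

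In Section 4, we hash a distribution by repeatedly dividing it and keeping one piece. Each division either makes a balanced cut along a coordinate or hashes the points relative to a center. This resembles the choice between a separator and a dense ball in Indyk's data structure for $\ell_\infty$ [11]. The new difficulty is that each distribution chooses its own divisions. One misplaced point moves the center, which misplaces other points, and this effect can multiply from round to round. We control it by using a center only when it is very insensitive to the data. Testing the spread of the data before using a robust estimate is an idea from differential privacy [7].

## 2. A LOWER BOUND FOR SAMPLING SCHEMES

We first show that a product of two logarithmic terms is unavoidable. The proof runs the two-point expander instance of [13] at many scales at once.

**Theorem 1.** *There is a constant $C$ such that if $d'=\min\{d,2^p\}\ge C\log^2s$, then every sampling scheme for the $s$-flat distributions on $\ell_p^d$ has stretch $\Omega(\log s\log d')$.*

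**Proof.** Let $k=\lfloor\log s\rfloor$. Take a regular multigraph $G$ of bounded degree on $N$ vertices, $d'/(4k)\le N\le d'/k$, whose random walk operator has norm at most $1/2$ on functions of mean zero (see [10]). Then $\log N=\Omega(\log d')$. For some $r=\Omega(\log N)$, at least half of all ordered pairs of vertices are at distance at least $2r$. By choosing $C$ large, we may assume $r\ge16$.

Distances to the $N$ vertices give an isometric embedding $\phi:G\to\ell_\infty^N$. On $\mathbb R^{kN}$ the $\ell_p$ and $\ell_\infty$ norms differ by a factor of at most 2, so we work in $\ell_\infty^{kN}$. Let $D$ be the stretch there.

For each $j\le k$, take two stationary random walks on $G$, with all $2k$ walks independent. Map the $j$th pair by $2^j\phi$, let each step last $2^j$ time units, and interpolate linearly. This gives points $u_j(\tau),v_j(\tau)\in\mathbb R^N$ for $\tau=0,\dots,2^k$, each moving by at most 1 per time unit. Let $P_\tau$ be the law of the point whose $j$th block is $u_j(\tau)$ or $v_j(\tau)$ according to independent fair coins. Then $P_\tau$ is $s$-flat and $\mathbf{EMD}(P_\tau,P_{\tau+1})\le1$. Only finitely many distributions can occur.

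Fix an outcome of $h$ and put $R_j=2^jr$. Define

$$g_j(\tau)=\pm\min\{R_j,\ (\|u_j(\tau)-v_j(\tau)\|-R_j)_+\},$$

with the plus sign exactly when the $j$th block of $h(P_\tau)$ is $u_j(\tau)$.

If $g_j(\tau)g_j(\tau+1)\ge0$, then $g_j$ changes by at most 2. Otherwise it changes by at most $2R_j$, and the hash value moves by at least $R_j-1\ge R_j/2$. The $R_j$ form a geometric sequence, so

$$\sum_j|g_j(\tau+1)-g_j(\tau)|\le2k+8\|h(P_{\tau+1})-h(P_\tau)\|.\tag{3}$$

Now consider one step of the $j$th pair of walks, and condition on all the other pairs. The values of $g_j$ before and after this step are functions $g(u,v)$ and $g'(u',v')$ of the respective pairs of vertices. Both functions are antisymmetric, so they have mean zero. They have the same mean square, which is at least $R_j^2/2$.

The walk on pairs also has norm at most $1/2$ on functions of mean zero. Hence $\mathbf E(g-g')^2\ge\mathbf Eg^2\ge R_j^2/2$. Since $|g-g'|\le2R_j$, we get $\mathbf E|g-g'|\ge R_j/4$.

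There are $2^{k-j}$ such steps, so the expected total variation of $g_j$ is at least $2^kr/4$. Averaging (3) over $\tau$, the walks and $h$ gives $kr/4\le2k+8D$. Thus $D\ge kr/64$. □

## 3. COORDINATE SAMPLING FOR VECTORS

Our basic tool is the weighted min-wise hashing of [6, Section 4.1], in a Poisson form similar to that used in [17]. Below, $\Omega$ is a finite set or a finite union of copies of $\mathbb R$, with its usual measure.

**Lemma 1.** *There is a random map $S$ that assigns to each nonnegative function $f$ on $\Omega$, with $0<\int f<\infty$, a point $S(f)$ of density $f/\int f$, such that*

$$\mathbf{Pr}[S(f)\ne S(g)]\le\frac{\int|f-g|}{\max\{\int f,\int g\}}.$$

**Proof.** Take a Poisson process of unit intensity on $\Omega\times\mathbb R_+\times\mathbb R_+$. Among its points $(\omega,y,\tau)$ with $y<f(\omega)$, take the one of least $\tau$ and return $\omega$. The same point is taken for $f$ and $g$ with probability $\int\min(f,g)/\int\max(f,g)$. □

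We call $S$ a *sampler*. A norm is *monotone* if $\|u\|\le\|v\|$ whenever $|u_i|\le|v_i|$ for all $i$. We need monotone norms whose norming functionals vary slowly.

**Definition 2.** *A monotone norm on $\mathbb R^d$ is $\alpha$-stable, for $\alpha\ge1$, if there is a map $\lambda:\mathbb R^d_+\to\mathbb R^d_+$ such that for all $u,v\in\mathbb R_+^d$,*

$$\langle\lambda(v),v\rangle=\|v\|,\qquad\langle\lambda(v),u\rangle\le\|u\|,\tag{4}$$

$$\sum_i|\lambda_i(u)-\lambda_i(v)|\min\{u_i,v_i\}\le\alpha\|u-v\|.\tag{5}$$

Let $a=(a_1,\dots,a_d)$ be nonnegative integrable functions on $\Omega$. Put $u_i=\int a_i$, and suppose $u\neq0$. We write $S[a]$ for the sample from the function $(i,\omega)\mapsto\lambda_i(u)a_i(\omega)$. By (4), this function has integral $\|u\|$.

**Lemma 2.** *Suppose the norm is $\alpha$-stable. Let $a,b$ have nonzero vectors of integrals $u,v$, and let $e_i=\int|a_i-b_i|$. Then*

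$$\mathbf{Pr}\big[S[a]\ne S[b]\big]\le\frac{3\alpha\|e\|}{\max\{\|u\|,\|v\|\}}.$$

**Proof.** If $u_i\le v_i$, write $\lambda_i(u)a_i-\lambda_i(v)b_i=(\lambda_i(u)-\lambda_i(v))a_i+\lambda_i(v)(a_i-b_i)$. Otherwise exchange the roles of $a$ and $b$. In both cases,

$$\int|\lambda_i(u)a_i-\lambda_i(v)b_i|\le|\lambda_i(u)-\lambda_i(v)|\min\{u_i,v_i\}+(\lambda_i(u)+\lambda_i(v))e_i.$$

Since $|u_i-v_i|\le e_i$, conditions (4) and (5) bound the sum over $i$ by $(\alpha+2)\|e\|$. Now apply Lemma 1. □

### 3.1 Stable Norms

**Lemma 3.** *For $1\le p<\infty$, the $\ell_p$ norm is $4p$-stable in every dimension.*

**Proof.** For $p=1$ take $\lambda_i\equiv1$. For $p>1$ take $\lambda_i(v)=(v_i/\|v\|)^{p-1}$ and $\lambda(0)=0$. Hölder's inequality gives (4).

For (5) we may assume $u,v\ne0$. Put $a=u/\|u\|$, $b=v/\|v\|$ and $M=\max\{\|u\|,\|v\|\}$. Then $\min\{u_i,v_i\}\le M\min\{a_i,b_i\}$ and $\|a-b\|\le2\|u-v\|/M$. For $0\le y\le x$,

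$$(x^{p-1}-y^{p-1})y=(p-1)\int_y^x y\,\tau^{p-2}d\tau\le(p-1)x^{p-1}(x-y).$$

So the left side of (5) is at most

$$M(p-1)\sum_i(a_i^{p-1}+b_i^{p-1})|a_i-b_i|\le2M(p-1)\|a-b\|\le4p\|u-v\|.\qquad\square$$

**Lemma 4.** *Divide the coordinates into blocks, and give each block an $\alpha$-stable norm. Applying a $\beta$-stable norm to the vector of block norms gives a $(\beta+2\alpha)$-stable norm.*

**Proof.** Let $v^j$ be the $j$th block of $v$, and let $\bar v_j=\|v^j\|$. Let $\bar\lambda$ and $\lambda^j$ be the maps for the outer and inner norms. On block $j$, define $\lambda(v)=\bar\lambda_j(\bar v)\lambda^j(v^j)$. Applying (4) to the inner and then the outer norm gives (4) for $\lambda$.

Split the difference of products as in Lemma 2, according to which of $\bar u_j,\bar v_j$ is smaller. The contribution of block $j$ to (5) is then at most

$$|\bar\lambda_j(\bar u)-\bar\lambda_j(\bar v)|\min\{\bar u_j,\bar v_j\}+(\bar\lambda_j(\bar u)+\bar\lambda_j(\bar v))\,\alpha\|u^j-v^j\|.$$

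These terms sum to at most $\beta\|\bar u-\bar v\|+2\alpha\|u-v\|\le(\beta+2\alpha)\|u-v\|$. □

**Lemma 5.** *Every symmetric norm on $\mathbb R^d$ embeds linearly, with distortion $O(1)$, into a finite-dimensional $O(\log d)$-stable norm.*

**Proof.** Let $\|x\|_{(k)}$ be the sum of the $k$ largest values $|x_i|$. Andoni *et al* [3, Theorem 4.2] proved that for every symmetric norm there are $M=d^{O(1)}$ and coefficients $c_{j,k}\ge0$ such that, for all $x$,

$$\tfrac34\|x\|\le\max_{j\le M}\sum_{k=1}^dc_{j,k}\|x\|_{(k)}\le\tfrac54\|x\|.$$

Place the coordinates independently and uniformly into $k$ buckets, and add up the $\ell_\infty$ norms of the buckets. The sum is at most $\|x\|_{(k)}$. Each of the $k$ largest coordinates avoids the other $k-1$ with probability at least $1/e$, so the expected sum is at least $\|x\|_{(k)}/e$. This expectation is a finite weighted sum of $\ell_\infty$ norms.

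Our norm therefore embeds with constant distortion in an $\ell_\infty^M$ sum of $\ell_1$ sums of copies of $\ell_\infty^d$. Replace $\ell_\infty^M$ by $\ell_{\log M}^M$ and $\ell_\infty^d$ by $\ell_{\log d}^d$, losing a factor of 2 each time. Then apply Lemmas 3 and 4. □

## 4. A SAMPLING SCHEME FOR THE EARTH MOVER DISTANCE

Fix an $\alpha$-stable norm on $\mathbb R^d$, and set

$$W=2s^2,\quad L=\lfloor\log_{16/15}W\rfloor+1,\quad\eta=\frac1{512\alpha L},\quad\gamma=\frac\eta{64},\quad q=\lceil\log_2(1/\eta)\rceil.$$

A *weighted set* is a nonzero finitely supported measure $A$ on $\mathbb R^d$ in which every atom has mass at least 1 and the total mass $|A|$ is at most $W$. Its diameter is that of its support.

Let $F_i(\theta)$ be the fraction of the mass of $A$ at points $y$ with $y_i\le\theta$, and let $F_i^{-1}(u)=\min\{\theta:F_i(\theta)\ge u\}$. Let $\chi$ equal 1 on $[1/8,7/8]$, equal 0 outside $(1/16,15/16)$, and be linear in between. Put $\psi=\chi^q$. The *center* $m=m(A)$ and the *spread* $\sigma=\sigma(A)$ are the vectors

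$$m_i=2\int_{1/4}^{3/4}F_i^{-1}(u)\,du,\qquad\sigma_i=\int_{\mathbb R}\psi(F_i(\theta))\,d\theta.$$

The hash function works in rounds. A round receives a weighted set $A$ and a *scale* $t\ge\operatorname{diam}A$, which is an integer power of 2. It uses a number $U$ uniform in $[\eta t,2\eta t]$, a number $R$ uniform in $[t/8,t/4]$, and samplers $S_1,S_2,S_3$, all independent. It labels the points of $\mathbb R^d$ by one of two rules.

1. **Cut rule**, used if $\|\sigma\|>U$. Let $(i,\theta)=S_1[(\psi\circ F_1,\dots,\psi\circ F_d)]$. A point $y$ is labeled *left* if $y_i\le\theta$, and *right* otherwise.
2. **Center rule**, used if $\|\sigma\|\le U$. A point $y$ is labeled *core* if $\|y-m\|\le R$. Otherwise its label is $S_2[a]\in\{1,\dots,d\}\times\{+,-\}$, where $a_i(+)$ and $a_i(-)$ are the positive and negative parts of $y_i-m_i$.

The *piece* $A_z$ is the restriction of $A$ to the points with label $z$. The round selects a label $z$ by applying $S_3$ to the function $z\mapsto|A_z|$. The next round receives $A_z$ at scale $t_z$, where $t_z=t/2$ for the core and $t_z=t$ otherwise.

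The random choices are indexed by the scale and by the number of rounds already performed at that scale. They are independent for different indices, and are shared by all inputs.

**Lemma 6.** *The rounds have the following properties.*

*(a) The points labeled core form a set of diameter at most $t/2$. Every piece other than the core has mass at most $\frac{15}{16}|A|$.*

*(b) Let $\rho_i$ be the length of $\{\theta:1/16<F_i(\theta)<15/16\}$. If at least $31/32$ of the mass of $A$ lies within distance $r$ of $x$, then $\|m-x\|\le32r$ and $\|\sigma\|\le\|\rho\|\le64r$.*

*(c) If the hypothesis of (b) holds with $r=\gamma t$, then the center rule is used, and every point within $\gamma t$ of $x$ is labeled core.*

*(d) Under the center rule, the label of $y$ with center $m$ differs from the label of $y'$ with center $m'$ with probability at most $32\alpha\|(y-m)-(y'-m')\|/t$.*

**Proof.** (a) The first claim holds because $R\le t/4$. A cut almost surely has $1/16<F_i(\theta)<15/16$. The label $(i,+)$ is given only to points with $y_i>m_i$, and $(i,-)$ only to points with $y_i<m_i$. Since $m_i$ lies between the quartiles, each of these sets has at most $3/4$ of the mass.

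(b) Let $w_i=|A|^{-1}\sum_{y:\|y-x\|\le r}A(y)|y_i-x_i|$. The triangle inequality gives $\|w\|\le r$. Let $\theta=F_i^{-1}(u)$ with $u\in[1/16,15/16]$. At least $1/16$ of the mass has $|y_i-x_i|\ge|\theta-x_i|$, so at least $1/32$ has this property and also lies within $r$ of $x$. Hence $|\theta-x_i|\le32w_i$. This gives $|m_i-x_i|\le32w_i$ and $\sigma_i\le\rho_i\le64w_i$.

(c) By (b), $\|\sigma\|\le\eta t\le U$, and the points in question are within $33\gamma t\le t/8$ of $m$.

(d) Put $v=y-m$ and $v'=y'-m'$. Exactly one label is core with probability at most $8\|v-v'\|/t$. If neither is core, both vectors have norm above $t/8$. Lemma 2, with $e_i=|v_i-v_i'|$, then bounds the probability of different labels by $24\alpha\|v-v'\|/t$. □

Start from any scale $t\ge(\operatorname{diam}A)/\gamma$. By (a), at most $L$ rounds select a label other than core. The scale therefore tends to zero, and eventually a single point remains. This point is $h(A)$.

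By (c), $h(A)$ does not depend on the starting scale. Moreover,

$$\mathbf{Pr}[h(A)=y]=A(y)/|A|.\tag{6}$$

To see this, fix all random choices except the samplers $S_3$. The sequence of pieces containing $y$ is then determined, and the product of their selection probabilities telescopes.

### 4.1 Comparing Two Runs

Say that the rules of $A$ and $B$ in a given round *conflict* if exactly one is a cut, or if they are different cuts.

**Lemma 7.** *Let $A,B$ be weighted sets of diameter at most $t$.*

*(a) If $B\le A$ and $|A-B|=\varepsilon|A|$ with $\varepsilon\le1/8$, then the rules conflict with probability $O(\alpha q\varepsilon)$, and $\|m(A)-m(B)\|\le2\varepsilon\|\sigma(A)\|$.*

*(b) If $B$ arises from $A$ by moving mass $\varepsilon|A|$ from $x$ to $x'$, and $\delta=\|x-x'\|$, then the rules conflict with probability at most $80\alpha q\varepsilon\delta/(\eta t)$, and $\|m(A)-m(B)\|\le2\varepsilon\delta$.*

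**Proof.** Let $F_i,G_i$ be the distribution functions of $A,B$, and put $e_i=\int|\psi\circ F_i-\psi\circ G_i|$. Let $a\le b$ be the norms of the two spreads, so that $b-a\le\|e\|$.

If $b\le\eta t$ there is no conflict. Otherwise, exactly one rule is a cut with probability at most

$$\frac{(\min\{b,2\eta t\}-a)_+}{\eta t}\le\frac{2(b-a)}b.$$

Together with Lemma 2, this gives

$$\mathbf{Pr}[\text{conflict}]\le5\alpha\|e\|/b.\tag{7}$$

For the centers, let $\varphi$ be the distribution function of the uniform law on $[1/4,3/4]$. Then $m_i(A)$ is the mean of the law with distribution function $\varphi\circ F_i$. Hence

$$|m_i(A)-m_i(B)|\le\int|\varphi\circ F_i-\varphi\circ G_i|.\tag{8}$$

In case (b), $\int|F_i-G_i|=\varepsilon|x_i-x_i'|$. Both claims follow, since $\psi$ is $16q$-Lipschitz and $\varphi$ is 2-Lipschitz.

In case (a), $|F_i-G_i|\le\varepsilon$ everywhere. The integrand in (8) is at most $2\varepsilon$, and it vanishes unless $F_i\in[1/8,7/8]$. On that set $\psi\circ F_i=1$, so (8) is at most $2\varepsilon\sigma_i(A)$.

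It remains to bound $\|e\|$ in case (a). Considering the cases $\chi\ge1/2$ and $\chi<1/2$ gives $\chi^{q-1}\le2(\psi+\eta)$. Thus

$$|\psi(u)-\psi(v)|\le32q\,|u-v|\,(\psi(u)+\psi(v)+\eta).$$

Integrating over the set where $\psi\circ F_i$ or $\psi\circ G_i$ is nonzero, we get

$$e_i\le32q\varepsilon\big(\sigma_i(A)+\sigma_i(B)+\eta\rho_i(A)+\eta\rho_i(B)\big).$$

Lemma 6(b) with $r=t$ yields $\|e\|\le32q\varepsilon(2b+128\eta t)$. This is $O(q\varepsilon b)$ when $b>\eta t$, and (7) completes the proof. □

For weighted sets $A,B$ of diameter at most $t$, let $\Phi_t(A,B)$ be the expected distance between their outputs when both runs begin at the same round of scale $t$. It does not matter which round of that scale is used. The function $\Phi_t$ satisfies the triangle inequality.

We will also use runs whose first round applies the rule of another set, and which then continue normally. Suppose two runs have divided $A$ and $B$ into pieces, and the union of the supports has diameter at most $t$. Different selections cost at most $t$, and later rounds use fresh randomness. By Lemma 1, the expected distance between the outputs, conditioned on the pieces, is at most

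$$\frac{t\sum_z\big||A_z|-|B_z|\big|}{\max\{|A|,|B|\}}+\sum_z\min\Big\{\frac{|A_z|}{|A|},\frac{|B_z|}{|B|}\Big\}\Phi_{t_z}(A_z,B_z).\tag{9}$$

Terms with an empty piece are omitted from the second sum.

In a round of scale $t$, call a nonempty piece $C$ with label $z$ *$T$-robust* if

$$|C|\,\Phi_{t_z}(C,C')\le Tt\,|C-C'|\quad\text{for every weighted set }C'\le C.$$

**Lemma 8.** *Let $B$ have diameter at most $t$. Suppose two rules divide $B$ into $T$-robust pieces, where $T\ge1$, and their labels differ on mass $\nu$. Conditioned on the pieces, the expected distance between the outputs is at most $4Tt\nu/|B|$.*

**Proof.** Let the pieces be $B_z$ and $B_z'$, and let $C_z$ be the part of $B$ labeled $z$ by both rules. Put $\nu_z=|B_z-C_z|+|B_z'-C_z|$, so that $\sum_z\nu_z=2\nu$. The first term of (9) is at most $2t\nu/|B|$.

If $C_z\ne0$, the triangle inequality through $C_z$ gives

$$\min\{|B_z|,|B_z'|\}\,\Phi_{t_z}(B_z,B_z')\le Tt\nu_z.$$

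If $C_z=0$, the same bound holds because any two outputs are within $t$. So the second term of (9) is at most $2Tt\nu/|B|$. □

### 4.2 Deleting Mass

The next lemma is the main step. With our choice of $\eta$, an error grows by a factor of only $1+1/L$ in a round.

**Lemma 9.** *There is a number $T$, with $\alpha q\le T=O(\alpha qL)$, such that all weighted sets $B\le A$ with $\operatorname{diam}A\le t$ satisfy*

$$|A|\,\Phi_t(A,B)\le Tt\,|A-B|.$$

**Proof.** Let $\kappa$ be a sufficiently large constant multiple of $\alpha q$. Define $T_0=2\kappa$ and

$$T_k=(1+1/L)T_{k-1}+\kappa.$$

Then $T_k\le2T_{k-1}$ and $T_L\le3(L+2)\kappa$. We prove the inequality with $T_k$ for all $A$ with $|A|<(16/15)^k$. The lemma follows with $T=T_L$.

Fix a finite set containing the supports. We use induction on $k$ and, for each $k$, on the scale $t$. There are no weighted sets for $k=0$. If $t$ is below the least distance in the finite set, then $A$ has one atom and $\Phi_t(A,B)=0$.

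For the inductive step, put $\varepsilon=|A-B|/|A|$. If $\varepsilon>1/8$, the bound $\Phi_t(A,B)\le t$ suffices. Otherwise consider three runs:

1. $A$ divided by its own rule;
2. $B$ divided by the rule of $A$;
3. $B$ divided by its own rule.

Every piece in these runs is $T_{k-1}$-robust. For pieces other than the core, this follows from Lemma 6(a) and the induction on $k$. For the core it follows from the induction on $t$, since $T_k\cdot t/2\le T_{k-1}t$.

In runs 1 and 2 we have $B_z\le A_z$ for every $z$. By (9), the expected distance between their outputs is at most $(1+T_{k-1})\varepsilon t$.

Now compare runs 2 and 3. A conflict contributes $O(\alpha q\varepsilon t)$ by Lemma 7(a). If the rules are the same cut, the outputs coincide. The remaining case is that both use the center rule. This event depends only on $U$, and it requires $\|\sigma(A)\|\le2\eta t$. By Lemma 7(a), the centers are then within $4\varepsilon\eta t$.

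By Lemma 6(d), the expected mass whose label changes is at most $128\alpha\eta\varepsilon|B|$. Lemma 8 bounds the contribution of this case by

$$512\,\alpha\eta\,T_{k-1}\,\varepsilon t=T_{k-1}\,\varepsilon t/L.$$

Altogether, $\Phi_t(A,B)\le\big((1+1/L)T_{k-1}+O(\alpha q)\big)\varepsilon t\le T_k\varepsilon t$. □

In particular, every piece in every round is $T$-robust.

### 4.3 Moving Mass

We write $\mathbf 1_x$ for the unit mass at $x$.

**Lemma 10.** *Let $B$ be zero or a weighted set, and let $\mu>0$. If $A=B+\mu\mathbf 1_x$ and $A'=B+\mu\mathbf 1_{x'}$ are weighted sets, then*

$$|A|\cdot\mathbf E\|h(A)-h(A')\|=O(\alpha^2q^2L^3)\cdot\mu\|x-x'\|.$$

**Proof.** We may assume $\delta=\|x-x'\|>0$. Consider a round whose scale $t$ is at least the diameter of the union of the supports. We compare the runs on $A$ and $A'$ through an intermediate run that divides $A'$ by the rule of $A$. All costs below are multiplied by $|A|$.

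If the rule of $A$ gives $x$ and $x'$ the same label $z$, then (9) bounds the cost of the first comparison by $|A_z|\Phi_{t_z}(A_z,A_z')$. Here $A_z=B_z+\mu\mathbf 1_x$ and $A_z'=B_z+\mu\mathbf 1_{x'}$ form another instance of the same problem, at scale $t_z$. There are three other costs.

1. *The rule of $A$ separates $x$ from $x'$.* By (9) and Lemma 9, this costs at most $2\mu t+2T\mu t\le4T\mu t$. Under the cut rule its probability is at most $\sum_i\lambda_i(\sigma)|x_i-x_i'|/\|\sigma\|\le\delta/(\eta t)$. Under the center rule it is at most $32\alpha\delta/t\le\delta/(\eta t)$. The expected cost is at most $4T\mu\delta/\eta$.
2. *The rules of $A$ and $A'$ conflict.* By Lemma 7(b), the expected cost is at most $80\alpha q\mu\delta/\eta$.
3. *Both use the center rule, and some labels change.* The centers are within $2\mu\delta/|A|$, so each label changes with probability at most $64\alpha\mu\delta/(|A|t)$. By Lemma 8, the expected cost is at most $256\alpha T\mu\delta$.

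The sum of these three bounds is $K=O(T\mu\delta/\eta)$. We cannot pay $K$ at every scale, since the number of scales is unbounded.

Let $f$ be the fraction of the mass of $A$ farther than $\gamma t$ from $x$. Suppose $\delta\le\gamma t$ and $f\le1/32$. Then Lemma 6(c) applies to both $A$ and $A'$. The first two costs vanish, and only the distant fraction $f$ can contribute to the third. Define $w=1$ if $\delta>\gamma t$, and $w=\min\{1,32f\}$ otherwise. We have shown that

$$|A|\Phi_t(A,A')\le Kw+\mathbf E\big[\,|A_z|\Phi_{t_z}(A_z,A'_z)\,\big],\tag{10}$$

where $z$ is the label of $x$, and the term in brackets is taken to be zero if $x$ and $x'$ are separated.

Start at a scale large enough for both inputs and iterate (10), following the piece that contains $x$ until $x$ and $x'$ are separated. The number of rounds is bounded, since all scales are at least $\delta$ and at most $L$ steps pass to a piece other than the core. We claim that $\sum w=O(qL)$ along every such sequence.

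The last round and the steps to non-core pieces contribute at most $L+1$. The remaining rounds occur at consecutive scales, one at each. Put $r=q+6$, so that $2^{-r}\le\gamma$. At most $r$ of these rounds have $\delta>\gamma t$.

Let $n_j\in[1,W]$ and $f_j$ be the total mass and the distant fraction at the start of the $j$th of these rounds. The set at the start of the $(j+r)$th, if there is one, contains $x$. Its diameter is at most $\gamma$ times the $j$th scale. Hence $n_{j+r}\le(1-f_j)n_j$, and so $f_j\le\ln(n_j/n_{j+r})$. Bounding the last $r$ terms by 1 and telescoping the others gives

$$\sum_jf_j\le r+r\ln W=O(qL).$$

This proves the claim. The total cost is $O(KqL)=O(\alpha^2q^2L^3)\mu\delta$. □

**Theorem 2.** *For every $\alpha$-stable norm on $\mathbb R^d$ and every $s\ge2$, there is a sampling scheme such that all $s$-flat distributions $P,Q$ satisfy*

$$\mathbf{EMD}(P,Q)\le\mathbf E\|h(P)-h(Q)\|\le O\big(\alpha^2\log^3s\,\log^2(\alpha\log s)\big)\cdot\mathbf{EMD}(P,Q).$$

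**Proof.** Hash $P$ by running the procedure on the weighted set $WP$. By (6), the output has law $P$, which also gives the first inequality.

Take an optimal flow from $P$ to $Q$, and divide each nonzero $f(x,y)$ into two equal parcels. Both supports have at most $s$ points. So each $y$ in the support of $Q$ has an incoming flow of at least $1/s^2$, and we mark the first parcel of one such flow *early*. Likewise each $x$ in the support of $P$ has an outgoing flow of at least $1/s^2$, and we mark the second parcel of one such flow *late*.

Move the parcels one at a time, with the early ones first and the late ones last. At any moment, including while a parcel is in transit, the mass at a point consists of parcels not yet sent and parcels already delivered. If the first group is nonempty, it contains that point's late parcel. If the second is nonempty, it contains that point's early parcel. Every nonzero mass is therefore at least $1/(2s^2)=1/W$.

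After multiplying all masses by $W$, Lemma 10 applies to every move. Summing over the parcels gives

$$\mathbf E\|h(P)-h(Q)\|\le O(\alpha^2q^2L^3)\sum_{x,y}f(x,y)\|x-y\|.$$

Finally, $L=O(\log s)$ and $q=O(\log(\alpha\log s))$. □

**Corollary 1.** *The $s$-flat distributions have a sampling scheme with the stretch (2) in each of the following spaces:*

1. *$\ell_p^d$ for $1\le p\le\infty$, with $\alpha=\min\{p,\log d\}$;*
2. *$\mathbb R^d$ with any symmetric norm, with $\alpha=\log d$;*
3. *any metric space that embeds in $\ell_\infty^d$ with distortion $O(1)$, with $\alpha=\log d$.*

**Proof.** The point $h(P)$ lies in the support of $P$. A scheme can therefore be pulled back along an embedding, and its stretch grows by at most the distortion. Apply Theorem 2 with Lemma 3 when $p\le\log d$ in the first case, and with Lemma 5 in all other cases. □

## 5. CONCLUSIONS

For $s$-flat distributions, the guarantee of [6] holds with stretch polylogarithmic in $s$ and $d$ under every symmetric norm, including norms that are far from any subspace of $L_1$.

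In $\ell_\infty^d$ with $d\ge C\log^2s$, a gap remains between our bounds of $\Omega(\log d\log s)$ and $\tilde O(\log^2d\log^3s)$. One factor of $\log d\log s$ comes from the small threshold $\eta$, and a center that is less sensitive to deletions might remove it. We have not studied the time or the number of random bits needed to evaluate the hash functions. It would also be interesting to know whether polylogarithmic stretch is possible for every norm on $\mathbb R^d$, since both of our rules rely on coordinates.
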